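# The Price of Unknown Spacing: A Sharp Goodness-of-Fit Test for Latent Class Models with Ordinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual spectral test for latent class models scores the response categories as $0,1,\dots,M$. We ask how many subjects are needed to detect a missed class when only the order of the categories is trusted. An item with response distribution $p$ turns out to count as $d(p)$ binary items, where the *ordinal dimension* $d(p)$ has a closed form. For example, five equally likely categories count as $2.29$ and eleven as $3.24$. Let $D$ be the total ordinal dimension and $\Phi$ the total mean-square contingency between the items and a hidden split of $n$ subjects. We construct a spectral test that detects the split when $\Phi>\sqrt{D/n}$, whatever the spacing and direction of each item. No test improves this threshold if every item has at most four categories or gives each extreme category probability at least $5\%$. For low-degree tests, the lower bound needs neither restriction.

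*Keywords:* ordinal categorical data; latent class model; goodness-of-fit; detection threshold

## 1 Introduction

Questionnaires and rating scales record answers in ordered categories. The answers of $N$ subjects to $J$ items form a matrix $R$ with entries in $\{0,\dots,M\}$. These codes rank the answers, but the gaps between them carry no information. The latent class model (Goodman, 1974) explains the dependence between items by dividing the subjects into classes, within which the items are independent.

Qing (2026) tests a candidate number of classes by comparing the largest singular value of a normalized residual matrix with $1+\sqrt{J/N}$. That paper stresses that ordinal categories should not be presumed equally spaced, yet both its binomial model and its residuals rest on the integer codes. This raises the question studied here: *what is the best test that uses only the order of the categories, and what does it cost not to know the spacing?*

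For a single comparison, the question is classical. Abelson and Tukey (1963) found the scoring with the best worst-case correlation with an unknown monotone scoring. Cumulative chi-squared tests instead combine all dichotomizations (Hirotsu, 1986; Nair, 1987), and optimal scaling estimates the scores (Gifi, 1990). In high dimensions, sharp thresholds are known for spiked matrices (Baik et al., 2005; Perry et al., 2018), including fixed entrywise transformations (Feldman, 2023) and optimally weighted heteroscedastic data (Hong et al., 2023). Spectral methods for latent classes use binary data (Lyu and Gu, 2025), integer codes, or one-hot coding, which discards the order (Lee and Gu, 2026). To our knowledge, no detection threshold has been established for unknown monotone scores.

Our contributions are as follows.

- We find the optimal weighting of the dichotomizations of an item. It is strictly better than every single scoring when there are at least three categories, and its cost is the ordinal dimension.
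- We build a test from this weighting and prove that it detects a split above $\sqrt{D/n}$. The response distributions need not be binomial, $M$ may grow, and $J$ may diverge at any rate up to order $N$. By comparison, the power guarantee of Qing (2026) assumes a signal $\Phi$ of order $J$ and $J=o(N)$, although it lets the number of classes grow.
- We prove matching lower bounds, including the constant, and obtain a consistent estimator of the number of classes.

Section 2 sets up the problem. Section 3 presents the statistic and the main theorems, and Section 4 the sequential algorithm. Section 5 gives numerical values and Section 6 concludes. All proofs are in the appendices.

## 2 Model and problem

### 2.1 Latent class model

**Definition 1.** The subjects are partitioned into classes $\mathcal C_1,\dots,\mathcal C_K$ of sizes $N_1,\dots,N_K$. The entries of $R$ are independent. For $i\in\mathcal C_k$, the entry $R(i,j)$ has an unknown distribution $p_{jk}$ on $\{0,\dots,M\}$.

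Limits are taken as $N\to\infty$, and the distributions may depend on $N$.

**Assumption 1** (Extreme categories). There is a constant $\delta>0$ with $p_{jk}(0),p_{jk}(M)\ge\delta$ for all $j,k$.

**Assumption 2** (Balance and growth). $K$ is fixed, $N_k\ge c_0N$ for a constant $c_0>0$, $J\to\infty$, $J=O(N)$ and $M=o(N)$.

Interior categories may be arbitrarily rare.

### 2.2 Problem statement

A fit has too few classes when one of its groups contains more than one true class. The basic problem is therefore to decide whether a set $S$ of $n$ subjects is one class or a union of two.

**Definition 2.** The set $S=\mathcal C_1\cup\mathcal C_2$ is an *ordered split* if, for each $j$, the ratio $p_{j1}(x)/p_{j2}(x)$ is monotone in $x$. Categories that are null in both classes are ignored, and the direction may depend on $j$.

For two binomial classes, the logarithm of this ratio is linear in the code $x$. Definition 2 replaces the code by an arbitrary monotone score for each item, and it allows reverse-keyed items.

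Let $\pi=N_1/n$ and $p_j=\pi p_{j1}+(1-\pi)p_{j2}$. We measure the signal by Pearson's mean-square contingency, which involves no scores:
$$
\phi_j=\pi(1-\pi)\sum_x\frac{(p_{j1}(x)-p_{j2}(x))^2}{p_j(x)},\qquad \Phi=\sum_{j=1}^J\phi_j .
$$

## 3 Test statistic

### 3.1 Ideal weights and the ordinal dimension

Let $p$ be a distribution with $p(0),p(M)>0$. For each cut $m=1,\dots,M$, put
$$
F_m=\sum_{x<m}p(x),\qquad t_m=\log\frac{F_m}{1-F_m},\qquad s_m(x)=\frac{\mathbf 1\{x\ge m\}-(1-F_m)}{\sqrt{F_m(1-F_m)}} .
$$
Thus $s_m$ is the standardized residual of the item dichotomized at $m$. Set $h_0=h_M=1$ and
$$
h_m=\tanh\frac{t_{m+1}-t_m}{2}=\frac{p(m)}{p(m)+2F_m(1-F_{m+1})}\quad(0<m<M),\qquad w_m=\frac{h_{m-1}+h_m}{2}. \tag{1}
$$
With $X\sim p$, the **ordinal dimension** of $p$ is
$$
d(p)=\sum_{m=1}^M w_m=1+\sum_{m=1}^{M-1}\frac{\mathbb P(X=m)}{\mathbb P(X=m)+2\,\mathbb P(X<m)\,\mathbb P(X>m)} .
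$$
It is the magnitude of the set of cumulative logits, in the sense of Leinster and Willerton (2013). Their Theorem 4 states that, for points on a line, the weights in (1) satisfy
$$
\sum_m w_me^{-|t_l-t_m|}=1\quad\text{for every }l. \tag{2}
$$
Tied points are covered by continuity.

On the centered functions in $L^2(p)$, define the operator $A=\sum_m w_m\,s_m\otimes s_m$. Let $L=t_M-t_1$.

**Lemma 1** (Optimal weights).

(a) $\operatorname{tr}A=\operatorname{tr}A^2=d(p)$, $\|A\|\le2$, and $1\le d(p)\le\min(M,1+L/2)$.

(b) $\langle c,Ac\rangle\ge\|c\|^2$ for every centered monotone function $c$.

(c) Every self-adjoint $Q\ne A$ with property (b) has $\operatorname{tr}Q^2>d(p)$.

(d) $\kappa(p):=\sum_{l,m}w_lw_me^{-2|t_l-t_m|}\le\min(d(p),1+L/3)$.

So $A$ retains all of every monotone signal, and among such operators it admits the least noise. Under Assumption 1, $d(p)\le1+\log(1/\delta)$ regardless of the number of categories.

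### 3.2 Practical test statistic

Given a set $S$ of $n$ subjects, compute $\hat s_{jm}$, $\hat w_{jm}$ and $\hat d_j$ from the empirical distribution of item $j$ on $S$. Only the categories between the smallest and largest observed ones are used, and constant items are dropped. Define the residual matrix $W=[W_1,\dots,W_J]$ by
$$
W_j(i,m)=\sqrt{\hat w_{jm}/n}\;\hat s_{jm}(R(i,j)),\qquad i\in S .
$$
Let $\Gamma$ be block diagonal with blocks $\Gamma_j=W_j^\top W_j$. Put $\hat D=\sum_j\hat d_j$ and $r=\sqrt{\hat D/n}$. Our statistic is
$$
T(S)=\frac1r\,\lambda_{\max}\bigl(W^\top W-(1+r)\Gamma\bigr)-(1+r), \tag{3}
$$
with $T(S)=0$ if all items are dropped. The block correction resembles that of the Bethe Hessian (Saade et al., 2014).

For binary items, $\Gamma=I$ and $rT=\sigma_1(W)^2-(1+\sqrt{J/n})^2$. This is the one-class comparison made by Qing (2026). For polytomous items, $\hat D$ takes the place of $J$.

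**Theorem 1** (Null behavior). Under Assumptions 1–2, let $S$ be one class. Then $T(S)\to0$ in probability, and $\mathbb P(T(S)\le CJ^{-1/4})\to1$ for a constant $C$.

We therefore reject when $T(S)>J^{-1/5}$. An exact $p$-value is also available, by permuting each column of $R$ independently within $S$.

For the alternative, let $D=\sum_jd(p_j)$.

**Theorem 2** (Alternative behavior). Under Assumptions 1–2, let $S$ be an ordered split with $\max_j\phi_j=o(\Phi)$. If
$$
\Phi\ge(1+\eta)\sqrt{D/n}
$$
for a fixed $\eta\in(0,1]$, then $\mathbb P(T(S)>\eta^2/32)\to1$.

Some condition on $\max_j\phi_j$ is necessary, because a split carried by one item is absorbed into that item's marginal distribution.

### 3.3 Optimality

Following Kunisky (2024), say that a statistic has *degree at most $q$* if it is a sum of functions of at most $q$ entries of $R$ each. This notion does not depend on the coding.

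**Theorem 3** (Lower bound). Let $J\to\infty$ with $J=O(n)$, and fix $\eta\in(0,1)$. Let $\mathbb P_0$ be any one-class model on $n$ subjects whose item distributions $p_j$ satisfy Assumption 1. There is a prior on two-class models which, with probability tending to one, yields an ordered split with $\pi=1/2+o(1)$, total ordinal dimension $(1+o(1))D$, $\max_j\phi_j=O(\Phi/J)$ and
$$
\Phi=(1-\eta+o(1))\sqrt{D/n}.
$$
Its mixture $\mathbb P_1$ has the following properties.

(a) $\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2=O(1)$, so that every test with level tending to zero has power tending to zero, under either of these conditions:

- (i) each item has at most four categories of positive probability, or has $p_j(0),p_j(M)\ge0.05$;
- (ii) $n\max_jd(p_j)^2\le2D$.

(b) Without (i) or (ii), every statistic $f$ of degree $o(J)$ satisfies $|\mathbb E_1f-\mathbb E_0f|=O(\sqrt{\operatorname{Var}_0f})$.

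Under (i) or (ii), Theorems 2 and 3 show that the critical sample size is exactly
$$
n=D/\Phi^2 .
$$
For binary items it is $J/\Phi^2$. Unknown spacing thus multiplies the required number of subjects by the average ordinal dimension $D/J$.

## 4 Algorithm

For $K_0=1,2,\dots$, let a classifier divide the subjects into $K_0$ groups. Let $T_{K_0}$ be the largest value of (3) over these groups. The estimator $\hat K$ is the first $K_0$ with $T_{K_0}\le J^{-1/5}$.

We use score-free versions of the separation and recovery assumptions of Qing (2026). Write $F_{jk,m}$ for the cumulative probabilities of $p_{jk}$.

**Assumption 3** (Separation). There are constants $c_1,c_2>0$ such that, for $k\ne l$, at least $c_1J$ items satisfy $\max_m|F_{jk,m}-F_{jl,m}|\ge c_2$.

**Assumption 4** (Recovery). At $K_0=K$, the classifier returns the true partition with probability tending to one.

**Theorem 4** (Consistency). Under Assumptions 1–4, $\mathbb P(\hat K=K)\to1$.

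Nothing is assumed about the classifier when $K_0<K$, and the classes need not be ordered.

## 5 Numerical comparison

For a positive semidefinite operator $Q$, define its cost as $\operatorname{tr}Q^2/\min_c\langle c,Qc\rangle^2$, where $c$ ranges over centered monotone unit vectors. By Lemma 1, the least possible cost is $d(p)$. A single scoring corresponds to a rank-one $Q$, and standardized one-hot coding to $Q=I$. For equally likely categories the costs are as follows.

| Categories | Integer codes | Abelson–Tukey scoring | One-hot coding | Optimal weights, $d(p)$ |
|---|---|---|---|---|
| 3 | 1.78 | 1.78 | 2 | **1.60** |
| 5 | 4.00 | 2.83 | 4 | **2.29** |
| 7 | 7.11 | 3.56 | 6 | **2.71** |
| 11 | 16.00 | 4.59 | 10 | **3.24** |

The first two cost columns are $((M+2)/3)^2$ and $(1+\sum_{m<M}\tanh((t_{m+1}-t_m)/4))^2$. Condition (i) of Theorem 3 holds in every row. With more than five categories, the integer codes have a higher worst-case cost than ignoring the order altogether.

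## 6 Conclusion

Testing a latent class fit without trusting the spacing of the categories amounts to replacing $J$ by the total ordinal dimension $D$. One eigenvalue computation per fitted class attains the resulting threshold.

Two limitations remain. When both conditions of Theorem 3(a) fail, we have proved optimality only in the low-degree sense, and exhaustive search might do better. Also, the sharp threshold concerns a given set of subjects, so applying it with $K_0\ge2$ requires the coarser groups to be recovered first.

## Appendix A. Technical proofs

Constants $C,c>0$ do not depend on $N$, $J$ or $M$, and $|\cdot|$ is the Euclidean norm. Lemmas 2–4 are stated in Appendix B.

Suppose $S$ is one class or a union of two. Let $P_k$ project onto the vectors that are supported on $\mathcal C_k$ and sum to zero, and put $Y=\sum_kP_kW$. With two classes, let $u$ be the unit vector that sums to zero, is constant on each class and is positive on $\mathcal C_1$, and put $g=W^\top u$. With one class, put $g=0$. Since the columns of $W$ sum to zero,
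$$
W^\top W=gg^\top+Y^\top Y,\qquad Y_j^\top Y_j=\Gamma_j-g_jg_j^\top. \tag{4}
$$

In proving Theorems 1 and 2, we condition on the category counts of every item in every class, and assume that they satisfy the conclusions of Lemma 2. Then $r$, $\Gamma$ and $g$ are nonrandom, and the columns of $R$ are independently and uniformly permuted within classes. Lemma 1 gives $J\le\hat D\le CJ$, $r\le C$, $\|\Gamma\|\le2$ and $\operatorname{tr}\Gamma_j=\operatorname{tr}\Gamma_j^2=\hat d_j$.

### A.1 Proof of Lemma 1

A direct computation gives $\langle s_l,s_m\rangle=e^{-|t_l-t_m|/2}$.

**Part (a).** The trace identities follow from (2). The bounds on $d$ follow from $\tanh x\le\min(1,x)$.

The norm of $A$ is at most the largest row sum of the matrix $(e^{-|t_m-t_l|/2}w_l)_{m,l}$. The left half of row $m$ is $a_m=h_{m-1}/2+\sum_{l<m}w_le^{-(t_m-t_l)/2}$, with $a_1=1/2$. If $y=e^{-(t_{m+1}-t_m)/2}$, then
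$$
a_{m+1}=ya_m+\tfrac12h_m(1+y)=ya_m+(1-y)\frac{(1+y)^2}{2(1+y^2)}\le ya_m+1-y .
$$
Hence $a_m\le1$. The right half is symmetric, so $\|A\|\le2$.

**Part (b).** Up to sign, $c$ is a nonnegative combination of the $s_l$. By the triangle inequality and (2),
$$
\langle s_k,As_l\rangle=\sum_mw_me^{-(|t_k-t_m|+|t_l-t_m|)/2}\ge e^{-|t_k-t_l|/2}\sum_mw_me^{-|t_k-t_m|}=\langle s_k,s_l\rangle .
$$

**Part (c).** We have $\operatorname{tr}QA=\sum_mw_m\langle s_m,Qs_m\rangle\ge d$. Therefore $0<\operatorname{tr}(Q-A)^2\le\operatorname{tr}Q^2-d$.

**Part (d).** Equation (2) gives $\kappa\le d$. For the other bound, add the points from left to right, recomputing the weights each time. Track $\kappa$ and $b=\sum_lw_le^{-2(t_{\rm last}-t_l)}$, both of which start at $1$.

Add a point at distance $\Delta$, and put $x=e^{-\Delta}$ and $h=(1-x)/(1+x)$. The previous last point loses weight $x/(1+x)$, and the new point receives $1/(1+x)$. Hence
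$$
b'=bx^2+\frac{1-x^3}{1+x},\qquad \kappa'-\kappa=h\Bigl(\frac{1+x+2x^2}{1+x}-2bx\Bigr).
$$
If $b\ge3/4$, then $b'\ge3/4+h(1-x)^2/4$. So $b\ge3/4$ throughout, which gives $\kappa'-\kappa\le h/2+h^3/(1+h)$.

With $y=h^2$,
$$
\frac{h^2}{1+h}\le\frac{y^{3/4}}2\le\frac{5y}{12}+0.092\le\frac16+\frac{2y}9+\frac{2y^2}{15}.
$$
The second step uses the tangent to $y^{3/4}$ at $y=0.9^4$. The third is a quadratic inequality with negative discriminant. Thus
$$
\kappa'-\kappa\le\tfrac23\bigl(h+h^3/3+h^5/5\bigr)\le\tfrac23\operatorname{artanh}h=\Delta/3 .
$$
Summing over the gaps proves the claim. ∎

### A.2 Proof of Theorem 1

For the upper bound we use the barrier method of Batson et al. (2012), developed for random matrices by Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018).

**Step 1. A potential.** Here $W=Y$. Work on $\mathbf 1^\perp$, which has dimension $n-1$. Put $\epsilon=J^{-1/4}$, $\rho=(1+\epsilon)r$ and
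$$
U_j=\sum_{i\le j}W_i(\rho I+\Gamma_i)^{-1}W_i^\top,\qquad m_j(z)=\frac{\operatorname{tr}(z-U_j)^{-1}}{n-1},
$$
$$
\Psi_j=\min\bigl\{z+\epsilon(m_j(z)-1):\ z>\lambda_{\max}(U_j),\ m_j(z)\le1\bigr\}.
$$
Then $\Psi_0=1$. Let $z_j$ be the minimizer. The feasible set is a right half-line, so the derivative of the objective at $z_j$ is nonnegative. Consequently $G=(z_{j-1}-U_{j-1})^{-1}$ satisfies $\|G\|_F^2\le n/\epsilon$.

**Step 2. Adding one item.** Let $q_j=\operatorname{tr}(W_j^\top G^2W_j)/(r\operatorname{tr}G^2)$, and condition on the earlier items. By Lemma 3, $q_j$ has mean $\hat d_j/(r(n-1))$ and $L^{16}$ norm at most $C/(rn)$. Moreover, both
$$
r^{-1}\bigl\|W_j^\top GW_j-m_{j-1}(z_{j-1})\Gamma_j\bigr\|\qquad\text{and}\qquad2q_j\|G\|
$$
have $L^{16}$ norm at most $C(\epsilon J)^{-1/2}=C\epsilon J^{-1/8}$. With probability $1-O(1/J)$, both are therefore at most $\epsilon$ for every $j$.

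On this event, put $a=(1+\epsilon)q_j$ and $G_a=(z_{j-1}+a-U_{j-1})^{-1}\preceq G$. Then $\rho I+\Gamma_j-W_j^\top G_aW_j\succeq rI$, so $z_{j-1}+a>\lambda_{\max}(U_j)$. By the Woodbury formula and $a\|G\|\le\epsilon$,
$$
\operatorname{tr}(z_{j-1}+a-U_j)^{-1}\le\operatorname{tr}G_a+\frac{\operatorname{tr}W_j^\top G_a^2W_j}{r}\le\operatorname{tr}G-\frac{a\operatorname{tr}G^2}{1+a\|G\|}+q_j\operatorname{tr}G^2\le\operatorname{tr}G .
$$
Hence $\Psi_j\le\Psi_{j-1}+(1+\epsilon)q_j$.

**Step 3. Summation.** The conditional means of the $q_j$ add up to $rn/(n-1)$, and their conditional variances add up to $O(r^2/J)$. So $\Psi_J\le1+(1+\epsilon)^2r$ with probability tending to one.

Since $m_J(z)\ge1/z$, we have $z_J\ge1$ and $(1-\epsilon)(z_J-1)\le\Psi_J-1$. Thus $\lambda_{\max}(U_J)\le z^*:=1+(1+4\epsilon)r$ for large $J$. This is equivalent to $W^\top W\preceq z^*(\rho I+\Gamma)$, and therefore
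$$
rT\le z^*\rho+4\epsilon r\|\Gamma\|-r(1+r)\le C\epsilon r .
$$

**Step 4. Lower bound.** Fix $a\in(0,1)$. If $T\le-a$, then the event $\mathcal E$ of Lemma 4 holds with $\zeta=-a/2$. By part (a) of that lemma, this has probability tending to zero. ∎

### A.3 Proof of Theorem 2

By passing to subsequences, it suffices to treat two cases. Put $v=g/|g|$.

**Case 1: $\Phi\ge5\sqrt{D/n}$.** The variables $\langle Y_jv_j,Y_kv_k\rangle$ with $j<k$ are centered and uncorrelated. By Lemma 3 their variances are at most $C|v_j|^2|v_k|^2/n$, so their sum is $O_P(n^{-1/2})=o_P(r)$. By (4),
$$
v^\top(W^\top W-\Gamma)v\ge|g|^2-\max_j|g_j|^2-o_P(r).
$$
Lemma 2 and $\|\Gamma\|\le2$ give $rT\ge(1-o_P(1))\Phi-3r$. Hence $T>1$ with probability tending to one.

**Case 2: $\Phi\le5\sqrt{D/n}$.** Now $\max_j\phi_j\to0$ and $\max_j|g_j|^2=o(r)$, so Lemma 4 applies. Take $\zeta=\eta^2/16$.

If $T\le\zeta/2$, then (3) and (4) give $H\succeq gg^\top/r+(\zeta/2)I$. Hence $\mathcal E$ holds and $g^\top H^{-1}g\le r$. By Lemma 4(b), outside an event of vanishing probability this forces
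$$
|g|^2\le r(1+r+3\eta/4).
$$
This contradicts the bound $|g|^2\ge r(1+r+\eta-o(1))$ from Lemma 2. ∎

### A.4 Proof of Theorem 3

We use the second moment method, as in Perry et al. (2018).

**Step 1. The prior.** Write $d_j=d(p_j)$, $b=1-\eta$ and $\theta=b/\sqrt{nD}$. Independently draw uniform signs $\sigma_i$ and $\varepsilon_j$, and cuts $m_j$ with $\mathbb P(m_j=m)=w_{jm}/d_j$. Give $R(i,j)$ the distribution
$$
p_j\cdot\bigl(1+\sigma_i\varepsilon_j\sqrt{\theta d_j}\,s_{j,m_j}\bigr).
$$
The $s_{jm}$ are uniformly bounded and $\theta d_j\to0$, so this is a valid ordered split for large $n$. When $\pi=1/2+o(1)$, we have $\phi_j=(1+o(1))\theta d_j$, and the pooled distribution is $p_j(1+o(1))$ uniformly. The stated properties of the prior follow.

Let primes denote an independent draw. Put $\xi=\sum_i\sigma_i\sigma_i'$ and $X_j=d_j\varepsilon_j\varepsilon_j'\langle s_{j,m_j},s_{j,m_j'}\rangle$. The $X_j$ are independent and symmetric, and
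$$
|X_j|\le d_j,\qquad \mathbb EX_j^2=d_j,\qquad \mathbb EX_j^4=d_j^2\,\kappa(p_j).
$$
The likelihood ratio $\mathcal L=d\mathbb P_1/d\mathbb P_0$ satisfies
$$
\mathbb E_0\mathcal L^2=\mathbb E\prod_{i,j}(1+\theta\sigma_i\sigma_i'X_j)\le\mathbb E\exp\Bigl(\theta\xi\sum_jX_j\Bigr). \tag{5}
$$
We will also use the bound
$$
\log\mathbb Ee^{tX_j}\le\sum_{k\ge1}\frac{t^{2k}d_j^{2k-1}}{(2k)!}. \tag{6}
$$

**Step 2. Part (a).** Let $x=\xi/n$, and let $\mathcal I(x)=\sum_{k\ge1}x^{2k}/(2k(2k-1))$ be the rate function of a uniform sign. We claim that
$$
\sum_j\log\mathbb E\bigl[e^{\theta\xi X_j}\mid\xi\bigr]\le b^2n\,\mathcal I(x). \tag{7}
$$

Under (i), Lemma 1 gives $\kappa(p_j)\le3$ and $d_j\le4$, because either $d_j\le3$ or $L\le2\log19<6$. For $k\ge2$ it follows that
$$
\mathbb EX_j^{2k}\le3d_j^{2k-2}\le(2k-1)!!\,d_j^k .
$$
Thus $\mathbb Ee^{tX_j}\le e^{t^2d_j/2}$, and the left side of (7) is at most $b^2nx^2/2$.

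Under (ii), $(\theta\xi d_j)^2\le2x^2$. By (6), the left side of (7) is at most $b^2n\sum_k2^{k-1}x^{2k}/(2k)!$. This proves (7), since $2^{k-1}\le(2k-2)!$.

Chernoff's bound gives $\mathbb P(n\mathcal I(x)\ge y)\le2e^{-y}$. Hence (5) is at most $1+2b^2/(1-b^2)$. The claim about tests follows from the Cauchy–Schwarz inequality.

**Step 3. Part (b).** Let $\mathcal L_q$ be the projection of $\mathcal L$ in $L^2(\mathbb P_0)$ onto the statistics of degree at most $q$. Its squared norm is obtained by expanding the product in (5) and keeping the terms with at most $q$ factors. All mixed moments of the variables $\sigma_i\sigma_i'X_j$ are nonnegative, so
$$
\mathbb E_0\mathcal L_q^2\le\sum_{k\le q/2}\frac{\theta^{2k}}{(2k)!}\;\mathbb E\xi^{2k}\;\mathbb E\Bigl(\sum_jX_j\Bigr)^{2k}.
$$
For $k\ge1$ we have $\mathbb E\xi^{2k}\le(2k-1)!!\,n^k\le\sqrt2\,(2kn/e)^k$. Applying (6) with $t^2=2k/D=o(1)$ gives
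$$
\mathbb E\Bigl(\sum_jX_j\Bigr)^{2k}\le(2k)!\,t^{-2k}\,\mathbb E\cosh\Bigl(t\sum_jX_j\Bigr)\le(2k)!\Bigl(\frac{D}{2k}\Bigr)^ke^{k(1+o(1))},
$$
uniformly in $k\le q/2$. The $k$th term of the sum is therefore at most $\sqrt2\,(b^2+o(1))^k$, and the sum is bounded. Finally, apply Cauchy–Schwarz to $\mathbb E_0[\mathcal L_q(f-\mathbb E_0f)]$. ∎

### A.5 Proof of Theorem 4

By Theorem 1 and Assumption 4, the candidate $K_0=K$ is accepted with probability tending to one. We show that every partition into fewer groups is rejected.

**Step 1. A contrast.** For each pair of classes, fix the items in Assumption 3 and a separating cut $m(j)$ for each of them. Let $B$ be the $N$-row matrix with columns $B_j=\mathbf 1\{R(\cdot,j)\ge m(j)\}$. Its entries are independent and bounded. By the standard norm bound for such matrices, $\|B-\mathbb EB\|\le C\sqrt N$ for all pairs, with probability tending to one. The rest of the proof is deterministic.

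By the pigeonhole principle, some group $S$ contains $n_0=\lceil c_0N/K\rceil$ subjects from each of two classes. Let $u$ equal $\pm(2n_0)^{-1/2}$ on these two sets and $0$ elsewhere. Put $n=|S|$ and $\alpha_j=|u^\top B_j|/\sqrt n\le1$. Since $|u^\top\mathbb EB_j|\ge c_2\sqrt{n_0/2}$, we get $\sum_j\alpha_j^2\ge cJ$.

**Step 2. Neighboring cuts.** Suppose $\alpha_j>0$. Consider the cuts $m\ge m(j)$ whose empirical logits on $S$ exceed that of $m(j)$ by at most $y$. By subadditivity of $\tanh$, their total weight is at least $\frac12\tanh(y/2)$. Each of their indicator vectors differs from $B_j$ on at most $ny/4$ subjects of $S$.

Take $y=c\alpha_j$ with $c$ small. Then each of these cuts has $|(W_j^\top u)_m|\ge\sqrt{\hat w_{jm}}\,\alpha_j$. Hence $|W_j^\top u|^2\ge c\alpha_j^3$, and Jensen's inequality gives $|W^\top u|^2\ge cJ$.

**Step 3. Conclusion.** Lemma 1 gives $\|\Gamma\|\le2$ and $r^2\le J(1+\log n)/n=o(J)$. Thus $rT(S)\ge cJ-(1+r)(2+r)$, and $T(S)\to\infty$ uniformly over the partitions. ∎

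## Appendix B. Technical lemmas

Throughout this appendix, Assumptions 1–2 hold and $S$ is one class or a union of two.

**Lemma 2** (Estimated weights and signal).

(a) There is $\epsilon_N\to0$ such that, with probability tending to one, $\|\hat p_{jk}-p_{jk}\|_1\le\epsilon_N$ and $\sum_m|\hat w_{jm}-w_{jm}|\le\epsilon_N$ for all $j,k$. In particular, $\hat D/D\to1$ in probability.

(b) Under the hypotheses of Theorem 2, $|g|^2\ge\Phi+r^2-o_P(\Phi)$ and $\max_j|g_j|^2=o_P(\Phi)$.

The next two lemmas are conditional on counts satisfying Lemma 2(a). Write $\|E\|_\star=\|E\|_F+|\operatorname{tr}E|$.

**Lemma 3** (Concentration). The $Y_j$ are independent and centered. For every fixed symmetric matrix $B$ and vector $y$, possibly complex, and every $q\ge2$,
$$
\mathbb E\,Y_j^\top BY_j=\sum_k\frac{\operatorname{tr}(P_kB)}{N_k-1}\,Y_j^\top P_kY_j,
$$
$$
\bigl\|\,\|Y_j^\top BY_j-\mathbb EY_j^\top BY_j\|_\star\bigr\|_{L^q}\le\frac{C_q\|B\|_F}{n},\qquad\bigl\|\,|Y_j^\top y|\,\bigr\|_{L^q}\le\frac{C_q|y|}{\sqrt n}.
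$$

**Lemma 4** (Resolvent bound). If $S$ has two classes, assume that $\max_j\phi_j\to0$ and $\max_j|g_j|^2=o(r)$. Fix $\zeta$ with $0<|\zeta|\le1/2$, and put
$$
\beta=1+r+\zeta,\qquad H=\beta I+\frac{1+r}{r}\Gamma-\frac1rY^\top Y,\qquad\mathcal E=\{H\succeq(|\zeta|/2)I\}.
$$

(a) If $\zeta<0$, then $\mathbb P(\mathcal E)\to0$.

(b) If $\zeta>0$ and $v$ is a nonrandom unit vector, then
$$
\mathbb P\bigl(\mathcal E\cap\{v^\top H^{-1}v<(1+r+3\sqrt\zeta)^{-1}\}\bigr)\to0 .
$$

### B.1 Proof of Lemma 2

**Part (a).** We have $\mathbb E\|\hat p_{jk}-p_{jk}\|_1\le\sqrt{(M+1)/N_k}$. The bounded differences inequality then gives the uniform bound $C\sqrt{(M+\log J)/N}$. The denominators in (1) are bounded below, so
$$
|\hat h_m-h_m|\le C\bigl(|\hat p(m)-p(m)|+p(m)\|\hat p-p\|_1\bigr).
$$
Summing over $m$ proves (a).

**Part (b).** The function $c_j=\sqrt{\pi(1-\pi)}\,(p_{j1}-p_{j2})/p_j$ is centered and monotone, with $\|c_j\|^2=\phi_j$. Put
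$$
\rho_{jm}=\langle c_j,s_{jm}\rangle=\sqrt{\pi(1-\pi)}\,\frac{F_{j2,m}-F_{j1,m}}{\sqrt{F_{jm}(1-F_{jm})}} .
$$
Then $\rho_{jm}^2\le\phi_j$, and $\sum_mw_{jm}\rho_{jm}^2\ge\phi_j$ by Lemma 1(b).

Let $\rho_{jm}+\xi_{jm}$ be the same expression with empirical values in the numerator only. The $\xi_{jm}$ are centered and independent across $j$, with variance $(1+O(\sqrt{\phi_j}))/n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sqrt n\max_m|\xi_{jm}|$ is uniformly sub-Gaussian. On the event in (a),
$$
|g_j|^2=\sum_mw_{jm}(\rho_{jm}+\xi_{jm})^2+O(\epsilon_N)\bigl(\phi_j+\max_m\xi_{jm}^2\bigr).
$$

Now sum over $j$. The contributions are as follows:

- the terms $\rho_{jm}^2$ give at least $\Phi$;
- the cross terms give $O_P(\sqrt{\Phi/n})$;
- the terms $\xi_{jm}^2$ give $D/n+O_P((\sqrt{J\Phi}+\sqrt J)/n)$;
- the remainder gives $o_P(\Phi+J/n)$.

Since $\Phi\ge\sqrt{J/n}$, $J\to\infty$ and $J=O(n)$, all the errors are $o_P(\Phi)$, and so is $r^2-D/n$. Finally, $\max_j|g_j|^2=O_P(\max_j\phi_j+n^{-1}\log J)=o_P(\Phi)$. ∎

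### B.2 Proof of Lemma 3

Let $x$ and $y$ be supported on $\mathcal C_k$, each summing to zero. If both are shuffled by the same uniform permutation, their expected outer product is $\langle x,y\rangle P_k/(N_k-1)$. This gives the mean.

For the deviations we use two published results.

1. If $X$ is a uniform permutation of a fixed vector in $[0,1]^n$, then $\mathbb P(|\varphi(X)-\mathbb E\varphi(X)|\ge t)\le2e^{-ct^2}$ for all convex 1-Lipschitz $\varphi$ (Adamczak et al., 2016, Theorem 3.1).
2. A centered vector with this property satisfies $\mathbb P(|X^\top BX-\mathbb EX^\top BX|\ge t)\le2\exp(-c'\min(t^2/\|B\|_F^2,\,t/\|B\|))$, where $c'$ depends only on $c$ (Adamczak, 2015, Theorem 2.3).

The first property extends to two independently permuted blocks, by conditioning on one block at a time.

Column $m$ of $Y_j$ is $\sqrt{\hat w_{jm}/n}\,x_m$, where $x_m$ is centered and has bounded entries. Apply the two results to $x_l\pm x_m$, treating real and imaginary parts separately. This gives
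$$
\|x_l^\top Bx_m-\mathbb Ex_l^\top Bx_m\|_{L^q}\le C_q\|B\|_F,\qquad\|x_m^\top y\|_{L^q}\le C_q|y| .
$$
Minkowski's inequality and $\sum_m\hat w_{jm}\le C$ complete the proof. ∎

### B.3 Proof of Lemma 4

**Step 1. Identities.** Let $G=H^{-1}$. Let $G^{(j)}$ be the inverse of $H$ with block $j$ deleted, padded with zeros. Put $B_j=YG^{(j)}Y^\top$, which does not depend on $Y_j$. Block inversion and (4) give
$$
G_{jj}^{-1}=\beta I+\Gamma_j+r^{-1}g_jg_j^\top-r^{-2}Y_j^\top B_jY_j, \tag{8}
$$
$$
YG_{\cdot j}=(I+B_j/r)Y_jG_{jj},\qquad G=G^{(j)}+G_{\cdot j}G_{jj}^{-1}G_{j\cdot}\,. \tag{9}
$$
Also, $Y^\top YG=(r\beta I+(1+r)\Gamma)G-rI$. So $\|G\|\le C$ implies $\|YG\|\le C$. The same argument applies to $G^{(j)}$. Since $\|Y\|_F^2\le\hat D$,
$$
\|G^{(j)}\|\le C\quad\Longrightarrow\quad\|YG^{(j)}\|\le C\ \text{ and }\ \|B_j\|_F\le C\sqrt J. \tag{10}
$$

**Step 2. Diagonal blocks.** On $\mathcal E$, put $\mu=\operatorname{tr}(YGY^\top)/\hat D\in[0,C]$. The event $\mathcal E$ implies the same lower bound for $H$ with block $j$ deleted. This larger event does not depend on $Y_j$, and (10) holds on it. We may therefore apply Lemma 3 there, with $q=4$, and take a union bound over $j$. All errors in this step are on $\mathcal E$ and uniform in $j$.

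Taking $B=B_j^2$ gives $\|B_jY_j\|_F^2/r^2=o_P(J)$. By (9), it follows that $\operatorname{tr}B_j/\hat D=\mu+o_P(1)$.

Next, the empirical distribution function of each class differs from the pooled one by $o(1)$. Hence the $(l,m)$ entry of $\frac{n}{N_k-1}Y_j^\top P_kY_j-\Gamma_j$ is $o(1)\sqrt{\hat w_{jl}\hat w_{jm}}$. Taking $B=B_j\succeq0$ in Lemma 3 now gives, in the norm $\|\cdot\|_\star$,
$$
r^{-2}Y_j^\top B_jY_j=\mu\Gamma_j+o_P(1),\qquad G_{jj}^{-1}=\beta I+(1-\mu)\Gamma_j+o_P(1). \tag{11}
$$
In particular $\|G_{jj}-I/\beta\|_F\le C$, so $|\operatorname{tr}(EG_{jj})|\le C\|E\|_\star$ for every $E$.

Let $\alpha=\sum_j\operatorname{tr}(\Gamma_jG_{jj})/\hat D$. By (9) and (11),
$$
\mu=\frac1{\hat D}\sum_j\operatorname{tr}\bigl[Y_j^\top(I+B_j/r)Y_jG_{jj}\bigr]=(1+r\mu)\alpha+o_P(1).
$$
The Cauchy–Schwarz inequality and $\operatorname{tr}\Gamma_j^2=\operatorname{tr}\Gamma_j=\hat d_j$ give
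$$
1\le\frac{\alpha}{\hat D}\sum_j\operatorname{tr}(\Gamma_jG_{jj}^{-1})=\alpha(\beta+1-\mu)+o_P(1).
$$
Eliminating $\alpha$, we obtain
$$
(1-\mu)^2\le\zeta\mu+o_P(1).
$$
For $\zeta<0$, we have $(1-\mu)^2-\zeta\mu\ge|\zeta|/2$ for all $\mu\ge0$. This proves (a). For $\zeta>0$, we get $1-\mu\le\sqrt\zeta+o_P(1)$, and (11) yields
$$
G_{jj}\succeq\bigl(1+r+\zeta+2\sqrt\zeta+o_P(1)\bigr)^{-1}I. \tag{12}
$$

**Step 3. Off-diagonal blocks.** Temporarily replace $\zeta$ by $\zeta+\mathrm i\omega$, with $\omega>0$ fixed. Then $G$ and all $G^{(j)}$ have norm at most $1/\omega$, so (10) always holds. Let $\mathbb E_j$ denote expectation over $Y_j$. Comparing $G_{jj}$ with its value at an independent copy of $Y_j$, and using (8) and Lemma 3, gives
$$
\bigl\|\,\|G_{jj}-\mathbb E_jG_{jj}\|\,\bigr\|_{L^q}\le CJ^{-1/2}.
$$

Put $b_j=r^{-1}Y_j^\top YG^{(j)}v$. Then $\mathbb E_jb_j=0$ and $\|\,|b_j|\,\|_{L^q}\le CJ^{-1/2}$. Block inversion gives
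$$
(Gv)_j=G_{jj}(v_j+b_j),\qquad v^\top Gv=v^\top G^{(j)}v+(v_j+b_j)^\top G_{jj}(v_j+b_j).
$$
By the first identity, $\Xi:=v^\top Gv-\sum_jv_j^\top G_{jj}v_j$ has mean
$$
\mathbb E\Xi=\sum_j\mathbb E\,v_j^\top(G_{jj}-\mathbb E_jG_{jj})b_j=O\Bigl(\sum_j|v_j|/J\Bigr)=O(J^{-1/2}).
$$
By the second, $v^\top Gv$ lies within $C(|v_j|J^{-1/2}+J^{-1})$ in $L^2$ of a variable that does not depend on $Y_j$. The Efron–Stein inequality gives $\operatorname{Var}(v^\top Gv)\le C/J$. The same bound for vectors supported on one block gives $\operatorname{Var}(v_j^\top G_{jj}v_j)\le C|v_j|^4/J$. Hence $\Xi\to0$ in $L^2$.

On $\mathcal E$, removing $\mathrm i\omega$ changes $G$ by at most $4\omega/\zeta^2$ in norm. Letting $\omega\downarrow0$ after $N\to\infty$ shows that $\Xi=o_P(1)$ on $\mathcal E$ for real $\zeta$. Together with (12) and $\zeta<\sqrt\zeta$, this proves (b). ∎
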